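\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\lVert #1\rVert_{\sim}}

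\title{Learning Smoothed Mixtures of Rectified Experts\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a sparsely gated mixture-of-experts layer from examples with vector-valued labels. The layer maps $\R^d$ to $\R^m$. It has $N$ experts, each a two-layer ReLU network with $k$ hidden units. A linear router selects the top $s$ experts for each input and averages them with softmax weights. The total width $Nk$ may be any polynomial in $m$. The output weights are then far from having full column rank, the condition under which Bakshi, Jayaram and Woodruff learn a single network in polynomial time from Gaussian inputs.

We give a polynomial time improper learning algorithm in a smoothed model. An adversary fixes bounded weights, a bounded inverse temperature, and an \emph{arbitrary} distribution on the unit sphere. The router and the output weights are then randomly perturbed. Suppose that $s$ is constant, $sk\le m$, and the hidden activations of each selected expert have norm $\Omega(1)$. The last condition is automatic for experts with output biases. Then, for any constant $c\in(0,1/2)$, a perturbation of size $m^{-1/2+c}$ suffices to learn the layer to any fixed inverse-polynomial error, even under Gaussian label noise of known polynomial variance. For experts with output biases, $s$ may be polynomially large, provided that the perturbation has size between $s\sqrt{k}\,m^{-1/2+c}$ and $1$. Assuming local pseudorandom generators, we show that neither the perturbation of the output weights nor the condition on the activations can be dropped.
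\end{abstract}

\section{Introduction}

Vector-valued labels can make a neural network much easier to learn. Bakshi, Jayaram and Woodruff \cite{BJW} consider networks $x\mapsto \U f(\V x)$, where $f(z)=\max\{z,0\}$ is applied entry-wise. They recover the weights in polynomial time when $x$ is Gaussian, $\V$ has full row rank, $\U$ has full column rank, and both matrices are well-conditioned. The role of the column rank is to make the hidden layer a linear function of the label. It requires at least as many outputs as hidden units.

Many large models are built to have far more hidden units than outputs. A mixture-of-experts layer \cite{JJNH,Shazeer} holds many two-layer networks side by side, and evaluates only a few of them on each input. This suggests a question: \emph{is it enough to have as many outputs as there are hidden units in use on a single input?} The obstacle is that the learner is not told which experts produced a label. For an arbitrary input distribution, there are also no known moments from which to read this off. We show that the answer is no in the worst case, under a standard assumption. We also show that it becomes yes after a vanishingly small random perturbation of the weights, under the conditions below.

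\paragraph{The Model.} Inputs $x$ are drawn from an unknown distribution $\cD$ on the unit sphere of $\R^d$. Expert $i\in[N]$ has pre-activations $z_i=\V_ix+b_i\in\R^k$, activations $h_i=f(z_i)$, and output weights $\U_i\in\R^{m\times k}$. The router $\RR\in\R^{N\times d}$ computes scores $\rho=\RR x$. It selects the set $S=S(x)$ of the $s$ experts with the largest scores, breaking ties by index. The layer outputs
\[
F(x)=\sum_{i\in S} g_i\,\U_i f(\V_i x+b_i),\qquad g_i=\frac{e^{\beta\rho_i}}{\sum_{j\in S}e^{\beta\rho_j}} .
\]
The learner sees i.i.d.\ examples $(x,F(x)+\nu\xi)$, where $\xi\sim\mathcal N(0,\II_m)$ is independent of $x$, and $\nu\ge0$ is known.

We fix constants $C\ge2$ and $c\in(0,1/2)$, and take $m$ sufficiently large in terms of them. \emph{Throughout the paper} we assume that:
\begin{itemize}
\item $1\le s<N$, $k\le m$ and $0\le\beta\le C$;
\item $d$, $N$, $\nu$ and the entries of $\V_i$ and $b_i$ are at most $m^C$ in absolute value;
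\item $\|z_i\|_2\le1$ for every $i$ and every $x$ in the support of $\cD$.
\end{itemize}
The layer is \emph{live} if $\|h_i\|_2\ge1/C$ for every $x$ in the support and every $i\in S(x)$. It has \emph{output biases} if the first coordinate of each $z_i$ is the constant $1/2$, so that the first column of $\U_i$ acts as a bias vector. A layer with output biases is always live.

\begin{definition}[Smoothed Layer]
An adversary chooses $\cD$, $\beta$, the $\V_i$ and $b_i$, matrices $\overline\U_i$ with $\|\overline\U_i\|_2\le1$, a router $\overline\RR$ with rows of norm at most $1$, and any $\tau\in[m^{-C},1]$. The \emph{$\sigma$-smoothed layer} has output weights $\U_i=\overline\U_i+\sigma\G_i$, where the $\G_i$ have i.i.d.\ $\mathcal N(0,1/m)$ entries. Its router is $\overline\RR$ plus an independent matrix with i.i.d.\ entries uniform on $[-\tau/\sqrt d,\tau/\sqrt d]$.
\end{definition}

With this scaling, each $\overline\U_i$ moves by $O(\sigma)$ in spectral norm, and each row of the router moves by at most $\tau$.

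We call a layer \emph{learnable in polynomial time} if there is an algorithm, given $C,c,\nu$ and access to examples, that runs in time $m^{O(1)}$ and outputs a function $\widehat F$, computable in time $m^{O(1)}$, such that
\[
\E_{x\sim\cD}\|\widehat F(x)-F(x)\|_2^2\le m^{-C}
\]
with probability at least $1-m^{-C}$. The probability is over the examples and any perturbation. The exponents in $m^{O(1)}$ depend only on $C$ and $c$.

\subsection{Our Contributions}

\paragraph{A Constant Number of Active Experts.} Our main theorem asks for the dimension condition of \cite{BJW} only on the active hidden units. It has no dependence on condition numbers, and the experts may be identical before the perturbation.

\begin{theorem}\label{thm:few}
Let $s\le C$, $sk\le m$ and $m^{-1/2+c}\le\sigma\le1$. Then every $\sigma$-smoothed layer that is almost surely live is learnable in polynomial time.
\end{theorem}

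Since $C$ is an arbitrary constant, the error can be far smaller than the perturbation, while the label noise is far larger than the signal.

\paragraph{Many Active Experts.} When $s$ grows, there can be super-polynomially many possible sets $S$. We still obtain polynomial time if the experts are narrow and have output biases.

\begin{theorem}\label{thm:many}
Let $s\sqrt k\,m^{-1/2+c}\le\sigma\le1$. Then every $\sigma$-smoothed layer with output biases is learnable in polynomial time.
\end{theorem}

For instance, this covers $m^{100}$ experts of width $m^{0.3}$, with $m^{0.2}$ of them active on each input and $\sigma=m^{-0.1}$.

\paragraph{Worst Case Upper Bounds.} No randomness is needed when the experts write to nearly orthogonal subspaces and the router has a margin. Here $\cD$ may depend on all of the weights. Let $\gap(x)$ be the difference between the $s$-th and $(s+1)$-st largest scores, and let $\bP_i$ be the orthogonal projection onto the column span of $\U_i$.

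\begin{theorem}\label{thm:worst}
Consider a live layer with $s\le C$. Suppose that the rows of $\RR$ have norm at most $1$, that $\gap(x)\ge m^{-C}$ on the support of $\cD$, that all $k$ singular values of each $\U_i$ lie in $[1/C,1]$, and that $\|\bP_i\bP_j\|_2\le m^{-c}$ for $i\ne j$. Then the layer is learnable in polynomial time.
\end{theorem}

\paragraph{Lower Bounds.} Two hypotheses of Theorem \ref{thm:few} cannot simply be deleted.

\begin{theorem}\label{thm:hard}
Assume that local pseudorandom generators with polynomial stretch exist (Assumption \ref{ass:prg}). Let $C=2$, $s=k=1$, $\tau=1/m$ and $\nu=0$. Then neither of the following classes is learnable in polynomial time:
\begin{enumerate}
\item[(a)] $0$-smoothed layers with output biases;
\item[(b)] $\sigma$-smoothed layers that need not be live, for any given $\sigma\in[0,1]$.
\end{enumerate}
\end{theorem}

\paragraph{Limitations.} Our learner is improper: it predicts the layer and does not return its weights. For an arbitrary $\cD$, the weights need not be identifiable. The exponent of the running time is large and grows with $C$. In Theorems \ref{thm:few} and \ref{thm:many}, $\cD$ is fixed before the perturbation. Finally, the bound on $\beta$ keeps the $s$ softmax weights within a constant factor of each other. This is no restriction when $s=1$.

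\subsection{Related Work}

\paragraph{Networks with Vector Labels.} When $\U$ is rank-deficient, \cite{BJW} give an algorithm for Gaussian inputs whose running time is exponential in the width. Ge, Kuditipudi, Li and Wang \cite{GKLW} treat full-rank networks with non-degenerate symmetric inputs. Both works recover the weights of a single network, without routing. From \cite{BJW} we take the plan of first determining a sparsity pattern and then inverting a linear map. The identity $f(z)^2=zf(z)$, which we use twice, also underlies the neuron detector of \cite{GKLW}.

\paragraph{Mixtures of Experts.} Makkuva, Oh, Kannan and Viswanath \cite{MOKV} combine tensor decomposition with EM to learn single-neuron experts from Gaussian inputs. Candocia, Varma and Davenport \cite{CVD} prove global convergence of population gradient EM for Gaussian-gated mixtures of linear experts. The statistical theory of sparse routing is developed in \cite{NLRH,GNR}. We are not aware of an earlier polynomial time guarantee for layers of ReLU network experts that allows an arbitrary input distribution.

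\paragraph{Arbitrary Input Distributions.} Daniely and Vardi \cite{DV} show that scalar networks with $\omega(1)$ hidden units are hard to learn, assuming local pseudorandom generators. Theorem \ref{thm:hard} is an adaptation of their reduction. On the positive side, random networks of constant depth can be learned under any distribution on the sphere, in polynomial time for each \emph{constant} accuracy \cite{DSV}. Our model is an instance of the smoothed analysis of Spielman and Teng \cite{ST}.

\paragraph{Forecasting and Sums of Squares.} Our algorithm is a form of defensive forecasting \cite{VTS,PR}, and the potential argument of Section \ref{sec:forecast} is the standard one from that literature. Versions for vector outcomes and for moments appear in \cite{DHIPT,FP}. We run it over the pseudo-expectations of Lasserre and Parrilo \cite{Las,Par}. Taking high powers to suppress cross-talk is familiar from dictionary learning \cite{BKS}.

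\subsection{Our Techniques}

\paragraph{The Perturbation Marks the Label.} Since $\ip{z_i}{f(z_i)}=\|h_i\|_2^2$, the quantity $\ip{\G_iz_i}{F(x)}/\sigma$ is close to $g_i\|h_i\|_2^2$ if expert $i$ is selected, and close to $0$ otherwise. The error is about $1/(\sigma\sqrt m)$, whatever the adversary does. This error is much larger than the accuracy we want. We remove it by building ratios of constant-degree polynomials in the label, with one common denominator, that give the routing decisions and hidden activations to any inverse-polynomial accuracy. We call these polynomials a \emph{decoder}. They depend on the unknown weights, and appear only in the analysis.

\paragraph{Learning Without Finding the Decoder.} For each input, the algorithm forecasts the low-degree moments of a formal label $y'$. It does so in such a way that, on average, no low-degree test can tell the pair $(F(x),y')$ from the pair $(y',F(x))$. Each forecast is an equilibrium of a symmetric zero-sum game. The guarantee covers all tests at once, and hence those built from the decoder.

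\paragraph{Spurious Solutions.} It follows that $y'$ inherits the polynomial identities satisfied by true labels. These identities have many wrong solutions: any $s$ experts could be selected, and each unit could equal either $0$ or its pre-activation. We exclude both kinds by tests that change sign when the two labels are swapped, but reduce to squares when one label is the true one. A last step removes the denominator.

\subsection{Roadmap}
Section \ref{sec:forecast} gives the algorithm. Section \ref{sec:decoder} shows that it learns any layer with a decoder and few near-ties in the router. Sections \ref{sec:few} and \ref{sec:many} construct decoders and prove Theorems \ref{thm:few}--\ref{thm:worst}. Section \ref{sec:hard} proves Theorem \ref{thm:hard}.

\subsection{Preliminaries}
We write $\chi_i=\mathbf 1[i\in S(x)]$, and $\|\cdot\|_2$ for the Euclidean and spectral norms. Constants in $O(\cdot)$ never depend on $m$. We work in the real RAM model with exponentiation. We use the following bound \cite[Corollary 5.35]{Ver}: for $p\ge q$, the singular values of a $p\times q$ matrix of i.i.d.\ $\mathcal N(0,1)$ entries lie within $\sqrt q+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$.

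Call a layer \emph{bounded} if $\|\U_i\|_2\le4$ for all $i$ and the rows of $\RR$ have norm at most $2$. Then $\|F(x)\|_2\le4$ and $|\rho_i|\le2$ on the support of $\cD$. Except with probability $e^{-\Omega(m)}$, all $\|\G_i\|_2\le3$, in which case a $\sigma$-smoothed layer with $\sigma\le1$ is bounded.

\begin{definition}
A function $p(x,y)$ on $\R^d\times\R^m$ is \emph{$B$-admissible} if it is a sum of at most $m^B$ terms $\lambda\, e^{\ip wx}x^\mu y^\alpha$, where $|\lambda|\le m^B$, $\|w\|_2\le B$, and the monomials $x^\mu,y^\alpha$ have degree at most $B$.
\end{definition}

A product of two, or a sum of $m^B$, $B$-admissible functions is $2B$-admissible. In a bounded layer, $\rho_i$, $e^{\pm\beta\rho_i}$ and the coordinates of $z_i$ are $O(C)$-admissible.

\section{Forecasting the Moments of the Label}\label{sec:forecast}

Fix a constant $\ell\geq 1$. Let $\cK$ be the set of linear functionals $\pi$ on polynomials of degree at most $2\ell$ in $y'\in\R^m$ such that
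\[
\pi(1)=1,\qquad \pi(p^2)\ge0\ \text{ if }\deg p\le\ell,\qquad |\pi((y')^\alpha)|\le4^{|\alpha|}\ \text{ for }|\alpha|\le2\ell.
\]
We identify $\pi$ with the vector of its values on monomials. The set $\cK$ is convex and compact, and it contains $\phi(y)=(y^\alpha)_{|\alpha|\le2\ell}$ whenever $\|y\|_2\le4$.

If $\bA$ is a skew-symmetric matrix, the minimax theorem gives
\[
\min_{\pi\in\cK}\max_{\psi\in\cK}\psi^T\bA\pi=\max_{\psi\in\cK}\min_{\pi\in\cK}\psi^T\bA\pi\le\max_{\psi\in\cK}\psi^T\bA\psi=0 .
\]
Let $\texttt{Eq}(\bA)$ be a point $\pi\in\cK$ with $\max_{\psi\in\cK}\psi^T\bA\pi\le1$. The ellipsoid method \cite{GLS} computes one deterministically, in time polynomial in $m^\ell$ and $\log(2+\|\bA\|_2)$. Indeed, $\cK$ has an efficient separation oracle. Within the hyperplane $\pi(1)=1$, it contains a ball of radius $2^{-m^{O(1)}}$ around the moments of the uniform distribution on $[-1,1]^m$. The objective is convex in $\pi$, and is evaluated by linear optimization over $\cK$.

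To handle noise, let $\mathrm{He}_j$ be the monic Hermite polynomials, and set
\[
\phi_\nu(\tilde y)=\Big(\prod_{a\in[m]}\nu^{\alpha_a}\mathrm{He}_{\alpha_a}(\tilde y_a/\nu)\Big)_{|\alpha|\le2\ell},\qquad \phi_0=\phi .
\]
Then $\E_\xi\,\phi_\nu(y+\nu\xi)=\phi(y)$, and $\E_\xi\|\phi_\nu(y+\nu\xi)\|_2^2\le m^{O(1)}$ for $\|y\|_2\le4$.

\begin{mdframed}
\textbf{Algorithm 1: MomentForecast$(\ell,n)$.}\\
\texttt{Input:} Examples $(x_1,\tilde y_1),\dots,(x_n,\tilde y_n)$ and the noise level $\nu$.\\
For $j=1,\dots,n$:
\begin{enumerate}
\item Define $\bA_j(x)=\sum_{l<j}e^{\ip{x}{x_l}}\mathbf\Omega_l$ and $\pi_j(x)=\texttt{Eq}(\bA_j(x))$.
\item Store $\mathbf\Omega_j=\phi_\nu(\tilde y_j)\,\pi_j(x_j)^T-\pi_j(x_j)\,\phi_\nu(\tilde y_j)^T$.
\end{enumerate}
\texttt{Output:} $\widehat F=\frac1n\sum_j\widehat F_j$, where $\widehat F_j(x)\in\R^m$ is the vector of degree-one entries of $\pi_j(x)$.
\end{mdframed}

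Except with probability $e^{-\Omega(m)}$, all labels have polynomially bounded norm. So for $n=m^{O(1)}$, training and evaluation take time $m^{O(1)}$.

Fix a bounded layer. Draw the training examples, a uniform $J\in[n]$ and a fresh $x\sim\cD$, and let $y=F(x)$. If $P$ is a polynomial in $y'$ whose coefficients depend on these random choices, we write
\[
\pE[P]=\E\big[\pi_J(x)(P)\big],\qquad \pn P=\pE[P^2]^{1/2}.
\]
In degree at most $\ell$, $\pn\cdot$ is a seminorm and $|\pE[PQ]|\le\pn P\pn Q$. For an admissible $p$, we abbreviate $p(x,y)$ to $p$ and $p(x,y')$ to $p'$.

\begin{lemma}[Exchanging the Labels]\label{lem:exchange}
If $p$ and $q$ are $2\ell$-admissible, then $|\pE[pq'-qp']|\le m^{O(1)}/\sqrt n$, where the exponent depends only on $\ell$ and $C$.
\end{lemma}

\begin{proof}
Let $\Psi(x)=(x^\mu/\sqrt{\mu!})_\mu$, indexed by all monomials, so that $\ip{\Psi(x)}{\Psi(\bar x)}=e^{\ip x{\bar x}}$. Put $\Theta_j=\sum_{l\le j}\Psi(x_l)\otimes\mathbf\Omega_l$. Since $\bA_j$ is skew-symmetric,
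\[
\|\Theta_j\|^2=\|\Theta_{j-1}\|^2+4\,\phi_\nu(\tilde y_j)^T\bA_j(x_j)\pi_j(x_j)+e\|\mathbf\Omega_j\|_F^2 .
\]
Given $x_j$ and the earlier examples, $\phi_\nu(\tilde y_j)$ has mean $\phi(F(x_j))\in\cK$. So the middle term has mean at most $4$, and $\E\|\Theta_n\|^2\le n\,m^{O(1)}$. It follows that
\[
\tfrac1n\E\,\Theta_n=\E\Big[\Psi(x)\otimes\big(\phi(y)\pi_J(x)^T-\pi_J(x)\phi(y)^T\big)\Big]
\]
has norm at most $m^{O(1)}/\sqrt n$.

Write $p=\sum_\alpha p_\alpha(x)y^\alpha$, and similarly for $q$. Define $\theta=(\theta_{\alpha,\alpha'})$ by $p_\alpha(x)q_{\alpha'}(x)=\ip{\theta_{\alpha,\alpha'}}{\Psi(x)}$. Then $\pE[pq'-qp']=\ip{\theta}{\frac1n\E\,\Theta_n}$, and it remains to show $\|\theta\|\le m^{O(1)}$. The coordinates of $\Psi(\omega)$ are orthonormal when $\omega$ is a standard complex Gaussian vector. Hence the coefficient vector of $e^{\ip wx}x^\mu$ has squared norm $\E|e^{\ip w\omega}\omega^\mu|^2\le e^{2\|w\|_2^2}\sqrt{(2\mu)!}=O(1)$, by Cauchy--Schwarz. The triangle inequality gives the claim.
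\end{proof}

\section{Learning Layers that Have a Decoder}\label{sec:decoder}

\begin{definition}[Decoder]\label{def:decoder}
Let $M\ge\max\{m,N\}$ and $0<\zeta<1$. An \emph{$(M,\zeta,B)$-decoder} on a set $\mathcal X$ of inputs consists of $B$-admissible functions $D$, $X_i$ and $H_{i,j}$, for $i\in[N]$ and $j\in[k]$, and $B$-admissible functions $Q_1,\dots,Q_L$ with $L\le M$. For every $x\in\mathcal X$, at $y=F(x)$, they must satisfy:
\begin{enumerate}
\item[(D1)] $1/M\le D\le1$.
\item[(D2)] $|X_i-\chi_iD|\le\zeta$ and $|H_{i,j}-\chi_ih_{i,j}D|\le\zeta$.
\item[(D3)] $|Q_l|\le1$, and there are vectors $v_l(x)$ of norm at most $M$ such that $D'-D=\sum_l\ip{v_l(x)}{y'-y}\,Q_l'$ as polynomials in $y'$.
\end{enumerate}
\end{definition}

So $X_i/D$ says whether expert $i$ was selected, and $H_{i,j}/D$ gives its $j$-th activation. Condition (D3) is an algebraic Lipschitz bound. In our constructions, decreasing $\zeta$ increases $B$ but does not change $M$.

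\begin{proposition}\label{prop:main}
There is an absolute constant $a_0$ with the following property. Suppose that a bounded layer has an $(M,\zeta,B)$-decoder on a set of full measure under $\cD$, where $B$ is constant and $M,1/\zeta\le m^B$. Suppose also that $\Pr_{x\sim\cD}[\gap(x)\le\zeta^{1/2}]\le\zeta^{1/4}$. Then, for some $\ell$ and $n=m^{O(1)}$ determined by $B$ and $C$, Algorithm 1 satisfies
\[
\E\|\widehat F(x)-F(x)\|_2^2=O(M^{a_0}\zeta^{1/32}),
\]
where the expectation is over the examples and $x\sim\cD$.
\end{proposition}

\begin{proof}
Write $u\lesssim v$ if $u=O(M^av)$ for an absolute constant $a$. Every function to which we apply Lemma \ref{lem:exchange} will be $O(B+C)$-admissible. We take $\ell$ to be a large enough multiple of $B+C$, and choose $n$ so that the error in the lemma is at most $\zeta^2$. Applying the lemma to the pair $(1,p^2)$ gives
\begin{equation}\label{eq:transfer}
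\pn{p'}^2\le\E[p^2]+\zeta^2 .
\end{equation}
In particular, any product of at most two of $D',X_i',H_{i,j}',Q_l'$ and the coordinates of $y'$ has seminorm $\lesssim1$. Let $H_i=(H_{i,j})_{j\in[k]}$, and consider
\[
\epsilon^1_i=X_i'(D'-X_i'),\qquad \epsilon^2=\sum_iX_i'-sD',\qquad \epsilon^3_{i,j}=H_{i,j}'(H_{i,j}'-z_{i,j}X_i'),
\]
\[
\epsilon^4=\sum_ie^{\beta\rho_i}\big(X_i'\,y'-\U_iH_i'\big).
\]
At $y'=y$, each of these would vanish if (D2) held with no error. So each is $\lesssim\zeta$ in absolute value at $y'=y$. By \eqref{eq:transfer}, each has seminorm $\lesssim\zeta$, coordinate-wise in the case of $\epsilon^4$.

\paragraph{Step 1: The Routing.} Let $E_i=X_i'-\chi_iD'$. We show that $\pn{E_i}\lesssim\zeta^{1/16}$. Apply Lemma \ref{lem:exchange} to $p=D^2$ and $q=D\sum_i\rho_iX_i$, and replace the unprimed $X_i$ by $\chi_iD$ using (D2). This gives
\[
\Big|\pE\Big[D^2\sum_i\rho_iD'E_i\Big]\Big|\lesssim\zeta .
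\]
Let $\rho_*$ be the midpoint of the $s$-th and $(s+1)$-st largest scores. Since $\sum_iE_i=\epsilon^2$, the same bound holds with $\rho_i$ replaced by $\rho_*-\rho_i$. If $\chi_i=0$, then $\rho_i\le\rho_*$ and $D'E_i=E_i^2+\epsilon_i^1$. If $\chi_i=1$, then $\rho_i\ge\rho_*$ and $D'E_i=-E_i^2-\epsilon_i^1$. In both cases,
\[
(\rho_*-\rho_i)D'E_i=|\rho_*-\rho_i|\,(E_i^2+\epsilon_i^1).
\]
Now $|\rho_*-\rho_i|\ge\gap(x)/2$ and $D\ge1/M$, so $\pE[\gap(x)E_i^2]\lesssim\zeta$. Thus the inputs with $\gap(x)>\zeta^{1/2}$ contribute $\lesssim\zeta^{1/2}$ to $\pE[E_i^2]$. By Cauchy--Schwarz, the other inputs contribute at most $\zeta^{1/8}\pn{E_i^2}\lesssim\zeta^{1/8}$. This proves the claim.

\paragraph{Step 2: The Hidden Units.} Let $\Delta_{i,j}=H_{i,j}'-h_{i,j}X_i'$. We show that $\pn{\Delta_{i,j}}\lesssim\zeta^{1/16}$. Fix $i,j$ and drop the indices. Define
\begin{align*}
T&=(XH'-HX')\big(2HH'-z(XH'+HX')\big)\\
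&=\big[2XH\cdot H'^2-H^2\cdot2X'H'\big]+\big[zH^2\cdot X'^2-X^2\cdot zH'^2\big].
\end{align*}
Both brackets have the form $pq'-qp'$, so $|\pE[T]|\le2\zeta^2$. Replacing $X$ by $\chi D$ and $H$ by $\chi hD$ changes $\pE[T]$ by $\lesssim\zeta$. Since $2h-z=|z|$ and $zh=|z|h$, this replacement turns $T$ into
\[
\chi D^2\,\Delta\,\big((2h-z)H'-zhX'\big)=\chi D^2|z|\Delta^2 .
\]
Hence $\pE[\chi|z|\Delta^2]\lesssim\zeta$. As $|z|\le1$, we get $\pn{\chi z\Delta}\lesssim\zeta^{1/2}$. Next, $|z|-h=h-z$ and $h(h-z)=0$ give
\[
\Delta^2+|z|X'\Delta=(H'-hX')\big(H'+(h-z)X'\big)=\epsilon^3 .
\]
Substituting $X'=\chi D'+E$ and using Cauchy--Schwarz,
\[
\pn\Delta^2\le\pn{\epsilon^3}+\pn{D'}\pn{\chi z\Delta}+\pn E\pn\Delta\lesssim\zeta^{1/2}+\zeta^{1/16}\pn\Delta ,
\]
and the claim follows.

\paragraph{Step 3: The Output.} Let $Z=\sum_{i\in S}e^{\beta\rho_i}\ge e^{-2C}$ and $\Delta_i=(\Delta_{i,j})_j$. Substituting $H_i'=\Delta_i+h_iX_i'$ and $X_i'=E_i+\chi_iD'$ into $\epsilon^4$ gives
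\[
Z\,D'\,(y'-y)=\epsilon^4-\sum_ie^{\beta\rho_i}\big(E_i\,(y'-\U_ih_i)-\U_i\Delta_i\big).
\]
Let $Q$ be $1$ or one of the $Q_l$. Let $v$ be any vector, depending on the examples, $J$ and $x$, with $\|v\|_2\lesssim1$. Take the inner product of the identity with $Q'v/Z$, and apply Cauchy--Schwarz to each term. By Steps 1 and 2,
\begin{equation}\label{eq:weighted}
\big|\pE[D'Q'\ip v{y'-y}]\big|\lesssim\zeta^{1/16}.
\end{equation}

\paragraph{Step 4: Removing the Denominator.} By (D3) and \eqref{eq:weighted}, we have $|\pE[D'(D'-D)]|\lesssim\zeta^{1/16}$. By Lemma \ref{lem:exchange}, $|\pE[D^2-D'^2]|\le\zeta^2$. Since
\[
(D'-D)^2=2D'(D'-D)+(D^2-D'^2),
\]
we obtain $\pn{D'-D}\lesssim\zeta^{1/32}$. Finally, let $v=\widehat F_J(x)-y$. This is the value of $\pi_J(x)$ on $y'-y$, and $\|v\|_2\le4\sqrt m+4$. Therefore
\[
\E\big[D\|v\|_2^2\big]=\pE[D'\ip v{y'-y}]+\pE[(D-D')\ip v{y'-y}]\lesssim\zeta^{1/32}.
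\]
The proposition follows from $D\ge1/M$ and the convexity of the squared norm.
\end{proof}

We will use the proposition in the following form.

\begin{corollary}\label{cor:main}
Fix $\cD$, and consider a layer with possibly random weights. Suppose that its router is either perturbed as in a smoothed layer, or satisfies $\gap(x)\ge m^{-C}$ on the support of $\cD$. Suppose that there is a constant $A=A(C,c)$ such that, for every constant $A'>0$, the following holds for some $B=B(A',C,c)$. With probability $1-O(m^{-2C})$, the layer is bounded and has an $(m^A,m^{-A'},B)$-decoder on a set of measure $1-e^{-\Omega(m^c)}$. Then the layer is learnable in polynomial time.
\end{corollary}

\begin{proof}
Choose $\zeta=m^{-A'}$ so that $m^{Aa_0}\zeta^{1/32}\le m^{-3C}$ and $\zeta^{1/4}\le m^{-6C}$. Increase $B$ so that $B\ge A,A'$.

Suppose that the router is perturbed. A unit vector $x$ has a coordinate of magnitude at least $1/\sqrt d$, so each $\rho_i-\rho_j$ with $i\ne j$ has density at most $d/(2\tau)$. Hence $\Pr_{\RR,x}[\gap(x)\le\zeta^{1/2}]\le N^2d\tau^{-1}\zeta^{1/2}\le m^{4C}\zeta^{1/2}$. By Markov's inequality, $\Pr_x[\gap(x)\le\zeta^{1/2}]\le\zeta^{1/4}/2$ except with probability $2m^{-2C}$. In the case of a margin, this bound is immediate.

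Let $\cD'$ be $\cD$ conditioned on the set where the decoder is valid. Proposition \ref{prop:main} applies to $\cD'$. By Markov's inequality, the error under $\cD'$ is at most $m^{-C}/2$, except with probability $O(m^{-2C})$. Training sets from $\cD$ and $\cD'$ are within total variation distance $ne^{-\Omega(m^c)}$. Since $\|\widehat F(x)-F(x)\|_2^2=O(m)$, the errors under the two distributions differ by $e^{-\Omega(m^c)}$.
\end{proof}

\section{A Polynomial Time Algorithm for Few Active Experts}\label{sec:few}

\subsection{From Rough Tests to a Decoder}

\begin{lemma}\label{lem:few}
Consider a bounded layer with $s\le C$. Let $M=m^A\ge mN^s$ and $\delta=m^{-c/3}$, and let $\eta>0$ be a constant. Suppose that:
\begin{enumerate}
\item[(i)] for every $I\subset[N]$ of size $s$, the matrix $\U_I=[\U_i]_{i\in I}$ has a left inverse $\W_I$ with $\|\W_I\|_2\le M$;
\item[(ii)] there are $O(1)$-admissible functions $a_i(x,y)=\ip{w_i(x)}y$ such that, for $x\in\mathcal X$ and $y=F(x)$, we have $\|w_i(x)\|_2\le M$, $a_i\in[\eta,1/2]$ for $i\in S$, and $|a_i|\le\delta$ for $i\notin S$.
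\end{enumerate}
Then for every constant $A'>0$ there is an $(M,m^{-A'},O(1))$-decoder on $\mathcal X$.
\end{lemma}

\begin{proof}
Let $t$ be a large even constant. For $|I|=s$, put $\omega_I=\prod_{i\in I}a_i^t$, and define
\[
D=\sum_I\omega_I,\qquad X_i=\sum_{I\ni i}\omega_I,\qquad H_i=\sum_{I\ni i}\omega_I\Big(\sum_{j\in I}e^{\beta(\rho_j-\rho_i)}\Big)(\W_Iy)_i ,
\]
where $(\W_Iy)_i\in\R^k$ is the block belonging to expert $i$. These functions are $O(1)$-admissible.

Let $x\in\mathcal X$ and $y=F(x)$. Then $\eta^{st}\le\omega_S\le1/4$, and $0\le\omega_I\le\delta^t$ for $I\ne S$. For $i\in S$ we have $(\W_Sy)_i=g_ih_i$, so the term $I=S$ of $H_i$ equals $\omega_Sh_i$. Hence (D2) holds with error $O(M^2\delta^t)$. For large $t$, this is at most $m^{-A'}$, and (D1) holds as well.

For (D3), each $\omega_I$ is a product of $st$ linear forms $u_1,\dots,u_{st}$ in $y$, each bounded by $1$ at $y=F(x)$. We use
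\begin{equation}\label{eq:telescope}
\prod_lu_l'-\prod_lu_l=\sum_l\Big(\prod_{j<l}u_j'\Big)(u_l'-u_l)\Big(\prod_{j>l}u_j\Big).
\end{equation}
In each term, the first product serves as $Q'$. The remaining factors equal $\ip v{y'-y}$ for some $v$ with $\|v\|_2\le M$. In total there are at most $stN^s\le M$ terms.
\end{proof}

\subsection{Smoothed Weights}

Let $\U,\overline\U,\G\in\R^{m\times Nk}$ be the concatenations of the $\U_i$, $\overline\U_i$ and $\G_i$. Let $q\in\R^{Nk}$ have blocks $q_i=g_ih_i$ for $i\in S$, and $q_i=0$ otherwise. Then $F(x)=\overline\U q+\sigma\G q$, with $\|q\|_2\le1$ and $\|\overline\U q\|_2\le1$. The vector $q$ depends on $x$ and $\RR$, but not on $\G$.

\begin{lemma}\label{lem:mark}
Let $0<\sigma\le1$. Fix $x$ in the support of $\cD$, the router $\RR$, and $v\in\R^{Nk}$ with $\|v\|_2\le1$. With probability $1-e^{-\Omega(m^c)}$ over $\G$,
\[
\Big|\frac{\ip{\G v}{F(x)}}\sigma-\ip vq\Big|\le\frac{2m^{c/2}}{\sigma\sqrt m}.
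\]
\end{lemma}

\begin{proof}
We have $\ip{\G v}{F(x)}/\sigma=\ip{\G v}{\G q}+\ip{\G v}{\overline\U q}/\sigma$. The first term is an average of $m$ i.i.d.\ products of two Gaussians of variance at most $1$, and it has mean $\ip vq$. By Bernstein's inequality, it deviates by more than $m^{c/2}/\sqrt m$ with probability $e^{-\Omega(m^c)}$. The second term is a centered Gaussian of variance at most $1/(\sigma^2m)$.
\end{proof}

Suppose that an event fails with probability $e^{-\Omega(m^c)}$ over $\G$ for every fixed $x$ and $\RR$. By Markov's inequality, with probability $1-e^{-\Omega(m^c)}$ over the weights, it then holds on a set of inputs of measure $1-e^{-\Omega(m^c)}$. We say that it holds for \emph{typical} inputs.

\begin{proof}[Proof of Theorem \ref{thm:few}]
We check the hypotheses of Lemma \ref{lem:few}, with $A$ depending only on $C$. The theorem then follows from Corollary \ref{cor:main}.

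For (i), fix $I$ and a column of $\U_I$. Since $sk\le m$, some unit vector is orthogonal to all the other columns. Given those columns, the component of our column along this vector is Gaussian with variance $\sigma^2/m\ge m^{-2}$. So the column lies within distance $u$ of their span with probability at most $um$. There are at most $mN^s\le m^{C^2+1}$ choices of $I$ and the column. For $u=m^{-C^2-2C-2}$, all these distances exceed $u$ except with probability $m^{-2C}$. The row norms of the pseudo-inverse $\U_I^\dagger$ are the reciprocals of these distances, so $\|\U_I^\dagger\|_2\le\sqrt m/u$.

For (ii), let $w_i(x)=\G_iz_i/(4\sigma)$. This is affine in $x$, and has norm at most $\sqrt m$ when $\|\G_i\|_2\le3$. Apply Lemma \ref{lem:mark} to the vector $v$ that equals $z_i$ in block $i$ and is zero elsewhere. Since $\ip{z_i}{h_i}=\|h_i\|_2^2$, typical inputs satisfy
\[
\Big|a_i-\tfrac14\chi_ig_i\|h_i\|_2^2\Big|\le m^{-c/2}\qquad\text{for all }i .
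\]
For $i\in S$, we have $e^{-4C}/C\le g_i\le1$, and $1/C\le\|h_i\|_2\le1$ because the layer is live. So (ii) holds with $\eta=e^{-4C}/(8C^3)$.
\end{proof}

\subsection{Worst Case Weights}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
For $i\ne j$, we have $\|\U_i^\dagger\U_j\|_2=\|\U_i^\dagger\bP_i\bP_j\U_j\|_2\le Cm^{-c}$. Stacking the $\U_i^\dagger$ for $i\in I$ therefore gives a matrix of norm $O(1)$ whose product with $\U_I$ is within $O(m^{-c})$ of the identity. This yields hypothesis (i) of Lemma \ref{lem:few}. For (ii), take $a_i=\frac14\ip{z_i}{\U_i^\dagger y}$. At $y=F(x)$, it is within $Cm^{-c}$ of $\frac14\chi_ig_i\|h_i\|_2^2$, for every $x$ in the support. We conclude by Lemma \ref{lem:few} and Corollary \ref{cor:main} as before.
\end{proof}

\section{A Polynomial Time Algorithm for Many Active Experts}\label{sec:many}

When $s$ grows, a decoder can no longer contain a term for each set of $s$ experts. Instead, we decode each indicator $\chi_i$ separately. We then invert $\U_S$ by a constant number of steps of an iterative solver. Throughout this section the hypotheses of Theorem \ref{thm:many} are in force, and
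\[
\delta=m^{-c/3},\qquad M=m^{C+1},\qquad \W=\G^T/\sigma,\qquad a_i(x,y)=\frac{s\,e^{-2C-\beta\rho_i}}{\sigma}\ip{\G_ie_1}{y}.
\]
We assume that all $\|\G_i\|_2\le3$, so that $\|\W\|_2,\|\U\|_2\le M$. Let $\W_S$ consist of the row blocks of $\W$ indexed by $S$.

\begin{lemma}\label{lem:manytyp}
For typical $x$ and $y=F(x)$, there is a number $\vartheta\in[e^{-4C}/2,1/2]$ such that $|a_i-\chi_i\vartheta|\le\delta$ for all $i$. Moreover, $\|\W_S\U_S-\II\|_2\le\delta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:mark} to the first standard basis vector $v$ of block $i$. The layer has output biases, so $\ip vq=\chi_ig_i/2$. Thus $a_i$ is within $O(sm^{c/2}/(\sigma\sqrt m))=O(m^{-c/2})$ of $\chi_i\vartheta$, where $\vartheta=se^{-2C}/(2\sum_{j\in S}e^{\beta\rho_j})$. The range of $\vartheta$ follows from $|\beta\rho_j|\le2C$.

For the second claim, fix $x$ and $\RR$, and hence $S$. We have
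\[
\W_S\U_S-\II=(\G_S^T\G_S-\II)+\G_S^T\overline\U_S/\sigma .
\]
Let $\lambda=m^{c/2}\sqrt{sk/m}\le1$. The Gaussian singular value bound shows that the first term has norm $O(\lambda)$, with probability $1-e^{-\Omega(m^c)}$. Let $\mathbf O\in\R^{m\times sk}$ have orthonormal columns whose span contains the columns of $\overline\U_S$. Then $\G_S^T\mathbf O$ is an $sk\times sk$ matrix of i.i.d.\ $\mathcal N(0,1/m)$ entries, so it has norm $O(\lambda)$ with the same probability. Since $\|\overline\U_S\|_2\le\sqrt s$, the total is $O(\lambda\sqrt s/\sigma)=O(m^{-c/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Given $A'$, we construct an $(M,m^{-A'},O(1))$-decoder on the inputs for which Lemma \ref{lem:manytyp} holds. The theorem then follows from Corollary \ref{cor:main}. Choose a constant integer $r$ with $M^2\delta^r\le m^{-A'}$. Then choose an even constant $t$ with $M^{2r}\delta^t\le\delta^r$. All estimates below are at $y=F(x)$.

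\emph{The indicators.} Define
\[
p=\frac1s\sum_{i\in[N]}a_i^t,\qquad \widehat\chi_i=1-\Big(1-\frac{a_i^t}p\Big)^t .
\]
Since $N\delta^t\le\delta$, we have $p=\vartheta^t(1+O(\delta))$, so $\Omega(1)\le p\le1$. For $i\in S$, $a_i^t/p=1+O(\delta)$. For $i\notin S$, $a_i^t/p=O(\delta^t)$. In both cases $|\widehat\chi_i-\chi_i|=O(\delta^t)$.

\emph{The activations.} Let $\bJ$ and $\widehat\bJ$ be the block diagonal matrices with blocks $\chi_i\II_k$ and $\widehat\chi_i\II_k$. Define
\[
\widehat q=\sum_{l=0}^{r-1}(\II-\widehat\bJ\W\U)^l\,\widehat\bJ\W y,\qquad \widehat h_i=\Big(\sum_{j\in[N]}\widehat\chi_je^{\beta(\rho_j-\rho_i)}\Big)\widehat q_i .
\]
With $\bJ$ in place of $\widehat\bJ$, and $y=\U q$, the first sum telescopes to $q-(\II-\bJ\W\U)^rq$. The matrix $\II-\bJ\W\U$ preserves the space of vectors supported on the blocks in $S$, and acts there as $\II-\W_S\U_S$. So the telescoped sum is within $\delta^r$ of $q$. Restoring $\widehat\bJ$ changes it by $O(M^{2r}\delta^t)$. Hence $\|\widehat q-q\|_2=O(\delta^r)$. The scalar factor in $\widehat h_i$ is within $O(N\delta^t)$ of $\sum_{j\in S}e^{\beta(\rho_j-\rho_i)}=O(s)$, which equals $1/g_i$ for $i\in S$. It follows that $\|\widehat h_i-\chi_ih_i\|_2=O(M\delta^r)$.

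\emph{Clearing denominators.} Each $\widehat\chi_i$ has denominator $p^t$, and $\widehat h_i$ has degree at most $r+1$ in the $\widehat\chi_j$. Therefore
\[
D=p^{t(r+1)},\qquad X_i=D\widehat\chi_i,\qquad H_i=D\widehat h_i
\]
are $O(1)$-admissible, and they satisfy (D1) and (D2) with $\zeta=m^{-A'}$. For (D3), apply \eqref{eq:telescope} to the $t(r+1)$ factors $p$ of $D$, and then to each $a_i^t$ in $p'-p$. This writes $D'-D$ as a sum of $O(N)\le M$ terms $\ip v{y'-y}Q'$. In each of them $Q=p^ja_i^l$ for some $j,l$, so $|Q|\le1$, and $\|v\|_2\le3/\sigma\le M$.
\end{proof}

\section{Hardness}\label{sec:hard}

We use the main assumption of \cite{DV}.

\begin{assumption}\label{ass:prg}
For every constant $a>1$, there are a constant $\kappa$ and a predicate $P:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Draw $m^a$ independent uniform $\kappa$-tuples $I$ of distinct elements of $[m]$, and a uniform secret $u\in\{0,1\}^m$. Given the tuples, no polynomial time algorithm distinguishes the bits $P(u_I)$ from independent uniform bits with advantage greater than $1/3$.
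\end{assumption}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Suppose that a learner runs in time $m^{a-1}$, for an integer $a\ge2$. Take $\kappa$ and $P$ for this $a$. Let $d=\kappa m$, and encode $I=(i_1,\dots,i_\kappa)$ as the unit vector $x=(e_{i_1},\dots,e_{i_\kappa})/\sqrt\kappa$.

There is one expert for each $w\in P^{-1}(0)$. Its row of $\overline\RR$ has the entry $\mathbf 1[u_i=w_j]/\sqrt d$ in position $i$ of block $j$. Its score is then the number of agreements between $w$ and $u_I$, divided by $\kappa\sqrt m$. There is one more expert $*$, all of whose router entries equal $(1-\frac1{2\kappa})/\sqrt d$. Its score is $(\kappa-\frac12)/(\kappa\sqrt m)$. All rows have norm at most $1$, and the perturbation changes each score by at most $1/m$. So expert $*$ is selected if and only if $P(u_I)=1$.

Set $\overline\U_*=e_1$ and $z_*\equiv1/2$, and set $\overline\U_w=-e_1$ for every $w$. In case (a), let $z_w\equiv1/2$. In case (b), let $z_w\equiv-1/2$. Then $F(x)=y_{P(u_I)}$, where $y_1=(e_1+\sigma\G_*)/2$, and $y_0$ is $-e_1/2$ in case (a) and $0$ in case (b). The vectors $y_0,y_1$ can be sampled without knowing $u$, and $\|y_1-y_0\|_2\ge1/4$ with probability $1-o(1)$.

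The distinguisher turns each tuple with bit $b$ into the example $(x,y_b)$. It runs the learner, within its time bound, on all examples but the last. It evaluates $\widehat F$ on the last input, rounds to the nearer of $y_0,y_1$, and accepts if this predicts the last bit. For uniform bits, it accepts with probability $1/2$. For the bits $P(u_I)$, the examples come from a layer in the class, so by Markov's inequality it accepts with probability $1-o(1)$. This contradicts Assumption \ref{ass:prg}.
\end{proof}

\end{document}
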